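# A Short Convergence Proof for Stochastic Functional Gradient Descent with Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Dubé and Marchand for Stochastic Functional Gradient Descent (SFGD). The theorem bounds the expected excess risk over a ball of an RKHS, for a convex, differentiable, Lipschitz loss and random features with bounded second moment. Its original proof combines Rademacher complexity, the stability of regularized risk minimization and the analysis of stochastic gradient descent. We replace the first two by one induction on the sample size, whose step is to redraw one example, sort the two outputs and apply the parallelogram law. The theorem is recovered for every value of its parameters, with a slightly smaller bound.

## 1 Introduction

An algorithm which reuses its training examples raises two questions: whether it makes the empirical risk small, and whether the true risk follows. For stochastic gradient descent on a strongly convex objective, a telescoping sum answers the first. The second is usually passed to a general theory, either uniform convergence or algorithmic stability.

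Dubé and Marchand (2023) use both theories to prove their main result (their Theorem 11), the convergence of SFGD for RKHS weightings of functions. A known argument removes the appeal to stability. It leaves in place the chain of symmetrization, contraction and the calculation of a Rademacher complexity.

In this paper, we remove that chain as well. For a Lipschitz loss, we show directly that the regularized empirical risk of any algorithm with bounded output dominates its true risk in expectation, up to an explicit error term. The induction step is one five-line calculation. It involves no supremum over predictors, no random signs and no empirical risk minimizer. Together with the usual telescoping sum, which we prove in full, it gives the whole theorem. No result of learning theory is used without proof.

Section 2 fixes notation, and Section 3 reviews the existing arguments. Sections 4 and 5 describe the model and the algorithm. Section 6 contains the generalization bound, the convergence theorem and a comparison of the proofs. The remaining calculations are in Appendix A.

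## 2 Basic notions

### 2.1 Machine learning

Examples $z=(x,y)$ belong to $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal Y\subseteq\mathbb R$. Given a loss $\ell:\mathbb R\times\mathcal Y\to[0,\infty)$, a distribution $\mathcal D$ on $\mathcal Z$ and a sample $S=(z_1,\dots,z_m)$, the empirical and true risks of $h:\mathcal X\to\mathbb R$ are:

$$
L_S(h):=\frac1m\sum_{i=1}^m\ell(h(x_i),y_i),\qquad L_{\mathcal D}(h):=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(h(x),y).
$$

### 2.2 Reproducing kernel Hilbert spaces

Let $\mathcal H$ be the RKHS of a kernel $\mathcal K$ on a space $\mathcal W$. Thus $\alpha(w)=\langle\alpha,\mathcal K(w,\cdot)\rangle$ for $\alpha\in\mathcal H$, and $\|\mathcal K(w,\cdot)\|^2=\mathcal K(w,w)$. All norms and scalar products are those of $\mathcal H$.

For $B>0$, let $\mathcal H_B:=\{\alpha:\|\alpha\|\le B\}$. The projection $\Pi_B$ onto this ball fixes its points and rescales every other vector to norm $B$. Like any projection onto a closed convex set, it does not increase the distance to a point of the set.

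## 3 Previous work

We borrow here the notation of Sections 4 and 5. The predictor $\Lambda\bar\alpha$ is the result of $T$ iterations of SFGD with regularization parameter $\lambda$, the loss is $\rho$-Lipschitz, and $\theta,\kappa$ are constants of the model. Put:

$$
\mathcal E:=\mathbb E\,L_{\mathcal D}(\Lambda\bar\alpha)-\inf_{\beta\in\mathcal H_B}L_{\mathcal D}(\Lambda\beta),
\qquad
\varepsilon_T:=\frac{(\rho\kappa+\lambda B)^2}{2\lambda T}(1+\log T).
$$

Theorem 11 of Dubé and Marchand (2023) consists of the inequality:

$$
\mathcal E\le\frac{2\rho\theta B}{\sqrt m}+\lambda B^2+\frac{8\rho^2}{\lambda m}+\varepsilon_T, \tag{1}
$$

and its specialization to $\lambda=\sqrt{8\rho^2/(B^2m)}$. Their proof passes through the exact minimizer of the regularized empirical risk and splits the risk into four terms.

The shortest existing route that we know of compares $\bar\alpha$ with a fixed $\beta$ instead. It combines an optimization guarantee with the uniform bound:

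$$
\mathbb E\sup_{\alpha\in\mathcal H_B}\big(L_{\mathcal D}(\Lambda\alpha)-L_S(\Lambda\alpha)\big)\le\frac{2\rho\theta B}{\sqrt m}. \tag{2}
$$

This is the standard argument for linear predictors; see Bartlett and Mendelson (2002), Shalev-Shwartz and Ben-David (2014, Chapter 26), and the account in Amir et al. (2022, Section 2). We use it as our benchmark in Section 6.3.

Two other works are close in spirit. Sridharan et al. (2008) use Rademacher complexity to obtain rates of order $1/(\lambda m)$ for approximate minimizers of regularized objectives. Lugosi and Neu (2022) bound the expected generalization error by following a potential one example at a time. Their penalty measures the dependence between the sample and the output, whereas ours is the squared norm of the output.

## 4 The model

### 4.1 Model definition

Given a base predictor $\phi:\mathcal W\times\mathcal X\to\mathbb R$ and a distribution $p$ on $\mathcal W$, a weight function $\alpha\in\mathcal H$ defines the predictor:

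$$
\Lambda\alpha(x):=\mathbb E_{w\sim p}[\alpha(w)\phi(w,x)].
$$

The constants $\kappa,\theta\ge0$ are given by:

$$
\kappa^2:=\sup_x\mathbb E_{w\sim p}\big[\mathcal K(w,w)\phi(w,x)^2\big],\qquad
\theta^2:=\sup_x\mathbb E_{w\sim p}\mathbb E_{u\sim p}\big[\mathcal K(u,w)\phi(u,x)\phi(w,x)\big].
$$

### 4.2 Assumptions

The functions $\mathcal K$, $\phi$ and $\ell$ are taken to be measurable throughout.

**Assumption 1 (A1).** The constant $\kappa$ is finite.

**Assumption 2 (A2).** The examples are drawn independently from $\mathcal D$.

**Assumption 3 (A3).** The loss is $\rho$-Lipschitz in its first argument, and $\mathbb E\,\ell(0,y)<\infty$.

**Assumption 4 (A4).** The loss is convex and differentiable in its first argument, with derivative $\ell'$.

These are the assumptions of Dubé and Marchand (2023), except that our A3 is weaker. They require $\ell(a,y)$ to depend only on $ya$, which makes $\ell(0,y)$ constant.

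### 4.3 Linear form of the predictions

**Lemma 1** *Assume A1. Then $\theta\le\kappa$, and for every $x$ there is a $\psi(x)\in\mathcal H$ with $\|\psi(x)\|\le\theta$ such that $\Lambda\alpha(x)=\langle\alpha,\psi(x)\rangle$ for all $\alpha\in\mathcal H$.*

**Proof** Since $|\alpha(w)|\le\|\alpha\|\sqrt{\mathcal K(w,w)}$, the Cauchy–Schwarz inequality gives $|\Lambda\alpha(x)|\le\kappa\|\alpha\|$. The Riesz theorem then provides $\psi(x)$, of norm at most $\kappa$. Taking $\alpha=\mathcal K(w,\cdot)$ shows that $\psi(x)(w)=\mathbb E_u[\mathcal K(u,w)\phi(u,x)]$. Taking $\alpha=\psi(x)$ now gives $\|\psi(x)\|^2=\mathbb E_w\mathbb E_u[\mathcal K(u,w)\phi(u,x)\phi(w,x)]$. Hence $\theta=\sup_x\|\psi(x)\|\le\kappa$. ∎

## 5 Learning the model

SFGD is a projected stochastic gradient descent on the regularized empirical risk:

$$
F_S(\alpha):=L_S(\Lambda\alpha)+\frac\lambda2\|\alpha\|^2 .
$$

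> **Algorithm 1** SFGD (Dubé and Marchand, 2023)
>
> **input** sample $S$, $\lambda>0$, $B>0$, number of iterations $T\ge1$, batch size $b\ge1$
>
> Set $\alpha^{(0)}:=0$. For $t=1,\dots,T$:
>
> 1. Independently draw $w_t\sim p$ and a list $s_t$ of $b$ uniform indices in $\{1,\dots,m\}$.
> 2. Set $v_t:=\lambda\alpha^{(t-1)}+\frac1b\sum_{i\in s_t}\ell'\big(\Lambda\alpha^{(t-1)}(x_i),y_i\big)\,\phi(w_t,x_i)\,\mathcal K(w_t,\cdot)$.
> 3. Set $\alpha^{(t)}:=\Pi_B\big(\alpha^{(t-1)}-v_t/(\lambda t)\big)$.
>
> **output** $\bar\alpha:=\frac1{T+1}\sum_{t=0}^T\alpha^{(t)}$

## 6 Theoretical guarantees

We first bound the generalization error of an arbitrary algorithm, then apply the bound to Algorithm 1.

### 6.1 Bounding the generalization error by induction on the sample

A *rule on $k$ examples* is a bounded map $A:\mathcal Z^k\to\mathcal H$ which is measurable, in the sense that $\|A(S)\|$, $\Lambda A(S)(x)$ and each $\langle A(S),\xi\rangle$, $\xi\in\mathcal H$, are measurable functions of $(S,x)$. Boundedness and A3 make all the expectations below finite.

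**Theorem 2** *Assume A1, A2, A3. For every rule $A$ on $m$ examples and every $\mu>0$:*

$$
\mathbb E\,L_{\mathcal D}(\Lambda A(S))\le\mathbb E\Big[L_S(\Lambda A(S))+\frac\mu2\|A(S)\|^2\Big]+\frac{2\rho^2\theta^2}{\mu m}.
$$

**Proof** We strengthen the statement by adding an arbitrary linear term. Fix $c:=\mu m$. For $\alpha,\xi\in\mathcal H$, define:

$$
G_k(\alpha,\xi):=\sum_{i=1}^k\big(L_{\mathcal D}(\Lambda\alpha)-\ell(\Lambda\alpha(x_i),y_i)\big)+\langle\alpha,\xi\rangle-\frac c2\|\alpha\|^2 .
$$

We claim that, for every $k\ge0$, every rule $A$ on $k$ examples and every fixed $\xi\in\mathcal H$:

$$
\mathbb E\,G_k\big(A(z_1,\dots,z_k),\xi\big)\le\frac{\|\xi\|^2+4k\rho^2\theta^2}{2c}. \tag{3}
$$

The theorem is the case $k=m$, $\xi=0$, divided by $m$. For $k=0$, the claim is the inequality $\|c\alpha-\xi\|^2\ge0$.

Suppose that (3) holds for $k$, and let $A$ be a rule on $k+1$ examples. Write $z=(x,y)$ for the last example, draw an independent copy $z'$, and put:

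$$
\alpha:=A(z_1,\dots,z_k,z),\qquad\alpha':=A(z_1,\dots,z_k,z').
$$

Given $z_1,\dots,z_k$, these two outputs have the same distribution. Moreover, $\alpha'$ is independent of $z$. Therefore:

$$
\mathbb E\,G_k(\alpha,\xi)=\mathbb E\,G_k(\alpha',\xi),\qquad
\mathbb E\,L_{\mathcal D}(\Lambda\alpha)=\mathbb E\,\ell(\Lambda\alpha'(x),y). \tag{4}
$$

Sort the two outputs by their predictions at $x$: let $(\alpha_+,\alpha_-)$ be $(\alpha,\alpha')$ if $\Lambda\alpha(x)\ge\Lambda\alpha'(x)$, and $(\alpha',\alpha)$ otherwise. Put $\xi_\pm:=\xi\pm2\rho\psi(x)$. Once $z$ and $z'$ are fixed, $\alpha_+$ and $\alpha_-$ are rules on the first $k$ examples, and $\xi_+$ and $\xi_-$ are fixed vectors. The induction hypothesis thus applies conditionally on $(z,z')$, and we get:

$$
\begin{aligned}
\mathbb E\,G_{k+1}(\alpha,\xi)
&=\mathbb E\big[\tfrac12G_k(\alpha,\xi)+\tfrac12G_k(\alpha',\xi)+\ell(\Lambda\alpha'(x),y)-\ell(\Lambda\alpha(x),y)\big]&&\text{(Equation (4))}\\
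&\le\mathbb E\big[\tfrac12G_k(\alpha_+,\xi)+\tfrac12G_k(\alpha_-,\xi)+\rho\langle\alpha_+-\alpha_-,\psi(x)\rangle\big]&&\text{(A3, Lemma 1)}\\
&=\tfrac12\,\mathbb E\big[G_k(\alpha_+,\xi_+)+G_k(\alpha_-,\xi_-)\big]&&\text{(Definition of }G_k)\\
&\le\frac{\mathbb E\big[\tfrac12\|\xi_+\|^2+\tfrac12\|\xi_-\|^2\big]+4k\rho^2\theta^2}{2c}&&\text{(Induction)}\\
&\le\frac{\|\xi\|^2+4(k+1)\rho^2\theta^2}{2c}.&&\text{(Parallelogram law)}
\end{aligned}
$$

The last line uses $\frac12\|\xi_+\|^2+\frac12\|\xi_-\|^2=\|\xi\|^2+4\rho^2\|\psi(x)\|^2$ and $\|\psi(x)\|\le\theta$. ∎

A stability argument would also start from Equation (4), but would then have to show that $\alpha$ and $\alpha'$ are close. Here they may be far apart. Their difference is absorbed by the linear term, and the two shifts of $\xi$ have opposite signs, so the cross terms cancel.

### 6.2 Convergence of the stochastic functional gradient descent

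Theorem 2 bounds the true risk by the kind of objective that Algorithm 1 minimizes. This leads to the following result, proved in Appendix A. The quantities $\mathcal E$ and $\varepsilon_T$ are those of Section 3, and the expectation is over the sample and all draws of the algorithm.

**Theorem 3** *Assume A1, A2, A3, A4. For all $m,T,b\ge1$, all $\lambda,B>0$ and every $\mu\ge\lambda$, the output of Algorithm 1 satisfies:*

$$
\mathcal E\le\frac{\mu B^2}2+\frac{2\rho^2\theta^2}{\mu m}+\varepsilon_T. \tag{5}
$$

*In particular:*

$$
\mathcal E\le\frac{2\rho\theta B}{\sqrt m}+\frac{\lambda B^2}2+\varepsilon_T, \tag{6}
$$

*so that (1) holds. If $\lambda=\sqrt{8\rho^2/(B^2m)}$, then:*

$$
\mathcal E\le\frac{\rho B}{\sqrt m}\left(\sqrt{32}+2\theta+\frac m{\sqrt{32}\,T}\Big(\kappa+\sqrt{8/m}\Big)^2(1+\log T)\right). \tag{7}
$$

Inequalities (1) and (7) are the two assertions of Theorem 11 of Dubé and Marchand (2023). The parameter $\mu$ appears only in the analysis, and the algorithm is unchanged.

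### 6.3 Comparison with the earlier proofs

All three proofs need the linear form of the predictions (Lemma 1) and an optimization bound (Lemma 4). Table 1 lists what else they need once their citations are unfolded.

| Ingredient | Original proof | Proof through (2) | This paper |
|---|---|---|---|
| Exact regularized minimizer and its stability | yes | no | no |
| Symmetrization with a second sample and $m$ random signs | yes | yes | no (one example is redrawn) |
| Induction over the examples | contraction lemma | contraction lemma | Theorem 2 |
| Rademacher complexity of a Hilbert ball | yes | yes | no (parallelogram law) |
| Expectations of suprema over $\mathcal H_B$ | yes | yes | no |

*Table 1: The statistical ingredients of the three proofs.*

The proof through (2) already contains an induction comparable in length to ours, inside the contraction lemma. That induction only compares two Rademacher averages, so one further argument must produce the first average and another must evaluate the second. Ours acts on the generalization error itself and ends with the numerical bound.

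The devices in Theorem 2 have known origins:

- Equation (4) is the replace-one identity of stability theory (Bousquet and Elisseeff, 2002; Shalev-Shwartz and Ben-David, 2014, Theorem 13.2).
- Ordering two candidates to remove an absolute value is the device behind the contraction lemma (Ledoux and Talagrand, 1991; Meir and Zhang, 2003).
- Carrying a vector through an induction with a norm-based potential is familiar from online learning (Rakhlin et al., 2012).

Our contribution is their combination into a single step, made possible by stating (3) for all rules at once. We claim no novelty for Lemma 4, or for the improved constants in (6), which the route through (2) also gives.

Finally, the original proof applies the stability bounds with Lipschitz constant $\rho$. The available constant for $\alpha\mapsto\ell(\Lambda\alpha(x),y)$ is $\rho\theta$, so that step, as written, covers $\theta\le1$. Theorem 3 confirms that (1) holds for every $\theta$.

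## 7 Future work and limitations

Like the original theorem, ours holds in expectation and compares the output with the ball $\mathcal H_B$. We give no high-probability bound, and we do not improve the dependence on $T$. The sorting step uses the fact that predictions are real numbers, so a multiclass version would need a substitute for it.

Dubé et al. (2026) have since published further work on RKHS weight functions. We have not been able to consult its text, and the comparison of Section 6.3 does not cover it.

## 8 Conclusion

Under A1–A4, the convergence of SFGD follows from two elementary recursions. One runs over the examples and bounds the expected true risk by a regularized empirical risk, whatever the algorithm. The other runs over the iterations and shows that SFGD nearly minimizes its regularized objective.

## Appendix A. Proofs

The next lemma is the classical calculation for strongly convex objectives (Hazan et al., 2007; see also Shalev-Shwartz and Ben-David, 2014, Theorem 14.11).

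**Lemma 4** *Assume A1, A3, A4. Fix a sample $S$ and $\beta\in\mathcal H_B$. Then $\mathbb E\,F_S(\bar\alpha)\le F_S(\beta)+\varepsilon_T$, where the expectation is over the draws of Algorithm 1.*

**Proof** For the analysis, run one extra iteration $t=T+1$, leaving $\bar\alpha$ as it is. Put $M:=\rho\kappa+\lambda B$ and $d_t:=\mathbb E\|\alpha^{(t)}-\beta\|^2$.

Condition on the first $t-1$ iterations and write $\alpha=\alpha^{(t-1)}$. We have $\|\alpha\|\le B$, $|\ell'|\le\rho$, and $\mathbb E_w\|\phi(w,x)\mathcal K(w,\cdot)\|^2\le\kappa^2$ for every $x$. For each value of $s_t$, the triangle inequality in $L^2(p)$ therefore gives $\mathbb E_{w_t}\|v_t\|^2\le M^2$. Also:

$$
\begin{aligned}
\mathbb E_{w_t,s_t}\langle v_t,\alpha-\beta\rangle
&=\frac1m\sum_{i=1}^m\ell'(\Lambda\alpha(x_i),y_i)\,\Lambda(\alpha-\beta)(x_i)+\lambda\langle\alpha,\alpha-\beta\rangle&&\text{(Reproducing property)}\\
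&\ge L_S(\Lambda\alpha)-L_S(\Lambda\beta)+\lambda\langle\alpha,\alpha-\beta\rangle&&\text{(Convexity)}\\
&=F_S(\alpha)-F_S(\beta)+\frac\lambda2\|\alpha-\beta\|^2.
\end{aligned}
$$

The projection does not increase the distance to $\beta$, so expanding the square gives:

$$
d_t\le d_{t-1}-\frac2{\lambda t}\,\mathbb E\langle v_t,\alpha^{(t-1)}-\beta\rangle+\frac{M^2}{\lambda^2t^2}.
$$

The last two displays combine into:

$$
\mathbb E\,F_S(\alpha^{(t-1)})-F_S(\beta)\le\frac\lambda2\big((t-1)d_{t-1}-t\,d_t\big)+\frac{M^2}{2\lambda t}.
$$

Average over $t=1,\dots,T+1$. The first term on the right telescopes to a nonpositive number. Since $F_S$ is convex and $1/t$ is decreasing:

$$
\mathbb E\,F_S(\bar\alpha)-F_S(\beta)\le\frac{M^2}{2\lambda(T+1)}\sum_{t=1}^{T+1}\frac1t\le\frac{M^2}{2\lambda T}\sum_{t=1}^{T}\frac1t\le\varepsilon_T.\qquad∎
$$

**Proof of Theorem 3** The parameters $w_t$ and the index lists $s_t$ are independent of $S$. Once they are fixed, $S\mapsto\bar\alpha$ is a rule with values in $\mathcal H_B$. We may thus apply Theorem 2 conditionally on these draws and then average. For any fixed $\beta\in\mathcal H_B$ and $\mu\ge\lambda$:

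$$
\begin{aligned}
\mathbb E\,L_{\mathcal D}(\Lambda\bar\alpha)
&\le\mathbb E\,F_S(\bar\alpha)+\frac{\mu-\lambda}2B^2+\frac{2\rho^2\theta^2}{\mu m}&&\text{(Theorem 2)}\\
&\le\mathbb E\,F_S(\beta)+\frac{\mu-\lambda}2B^2+\frac{2\rho^2\theta^2}{\mu m}+\varepsilon_T&&\text{(Lemma 4)}\\
&\le L_{\mathcal D}(\Lambda\beta)+\frac\mu2B^2+\frac{2\rho^2\theta^2}{\mu m}+\varepsilon_T.&&(\mathbb E\,L_S(\Lambda\beta)=L_{\mathcal D}(\Lambda\beta))
\end{aligned}
$$

Taking the infimum over $\beta$ proves (5).

For $\mu=\lambda+2\rho\theta/(B\sqrt m)$, the first term of (5) equals $\lambda B^2/2+\rho\theta B/\sqrt m$, and the second is at most $\rho\theta B/\sqrt m$. This proves (6), and hence (1).

Finally, if $\lambda=\sqrt{8\rho^2/(B^2m)}$, then:

$$
\lambda B^2+\frac{8\rho^2}{\lambda m}=\frac{\sqrt{32}\,\rho B}{\sqrt m},\qquad
\frac{(\rho\kappa+\lambda B)^2}{2\lambda}=\frac{\rho B\sqrt m}{\sqrt{32}}\Big(\kappa+\sqrt{8/m}\Big)^2 .
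$$

Substituting these into (1) gives (7). ∎

## References

I. Amir, R. Livni and N. Srebro. Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization. arXiv:2202.13328, 2022.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

G. Dubé and M. Marchand. RKHS weightings of functions. Preprint, 2023.

G. Dubé, M. Marchand and F. LeBlanc. Using RKHS weight functions in random feature models. *Transactions on Machine Learning Research*, 2026.

E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

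G. Lugosi and G. Neu. Generalization bounds via convex analysis. In *Conference on Learning Theory*, 2022. arXiv:2202.04985.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: From value to algorithms. In *Advances in Neural Information Processing Systems 25*, 2012.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

K. Sridharan, S. Shalev-Shwartz and N. Srebro. Fast rates for regularized objectives. In *Advances in Neural Information Processing Systems 21*, pages 1545–1552, 2008.
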